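# Linear-Time Translational Containment and Minimal Enclosure for a Fixed Number of Convex Polygons in a Rectangle

Claude

*Autonomous unpublished manuscript*

## Abstract

We give exact algorithms that place $k$ convex polygons, with $N$ vertices in total, by translation and without overlap. The container may be a given rectangle, a strip of minimum length, or an axis-parallel square or rectangle of minimum area. The algorithms use $2^{O(k\log k)}N$ arithmetic operations, and randomized versions use an expected $O(kN)+2^{O(k\log k)}$. For every fixed $k$ this is linear. In earlier exact algorithms the exponent grows with $k$: Milenkovic's bound for the minimum area rectangle of $k$ convex $m$-gons is $O(m^{k-1}\log m)$.

The method solves one *reversed* linear program for each planar pattern of contacts. It also shows that, for convex pieces in a rectangle, the number of locally optimal values is bounded in terms of $k$ alone. It extends to convex polytopes in a box of any fixed dimension. For simple polygons in a simple container it takes time $(k+r)^{O(k)}N$, where $r$ counts the reflex vertices of the pieces and the convex vertices of the container.

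Under the Exponential Time Hypothesis, both bounds are optimal up to the constant in the exponent. Containment of $k$ convex polygons in a square cannot be decided in time $2^{o(k\log k)}b^{O(1)}$, where $b$ is the input length. Containment of $k$ convex polygons in a *convex* container with many sides cannot be decided in time $f(k)\,b^{o(k)}$ for any function $f$.

## 1 Introduction.

When parts are cut from material with a grain, their orientations are prescribed and only their positions can be chosen. *Translational containment* asks whether $k$ given polygons can be translated into a given container without overlap. *Minimal enclosure* asks for the smallest container of a given type for which this can be done. Both problems are NP-hard, so exact algorithms are aimed at small groups of parts. Such algorithms serve as subroutines in layout systems [17] and in approximation schemes [8].

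Even a small group can have many vertices, because curved outlines are stored as polygons. Milenkovic and Daniels [17] consider up to ten pieces with up to $m=100$ vertices each, in a container with $n$ vertices. Their worst case running time is
$$O\!\left(\frac{(6kmn+k^2m^2)^{2k}}{(k-5)!}\log kmn\right).$$
Their program was far faster than this. They suggested that the number of local minima it visits is governed by the number of planar graphs on $k$ objects, and has little to do with $m$ and $n$ [17, Section 1.5.3]. To our knowledge, however, the published exact algorithms all raise the number of vertices to a power that grows with $k$, even for convex pieces in a rectangle.

This paper determines which vertices are responsible for that power. The convex vertices of the pieces and the reflex vertices of the container cost only linear time. Under a standard hypothesis, the other vertices force an exponent proportional to $k$.

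### 1.1 New Containment Algorithm.

Consider a layout of convex pieces in a strip that no small motion can shorten. Record which pieces touch each other and which touch the walls. Now allow overlap, and require only that these contacts do not come apart. The layout is a *longest* one under the new requirement. Since the requirement is convex, the layout can be recovered by linear programming, without knowing which vertex touches which edge. The algorithm has three steps.

**Enumeration:** list the possible patterns of contacts.

**Reversal:** for each pattern, turn its nonoverlap constraints into intersection constraints, and turn minimization into maximization.

**Evaluation:** solve each resulting linear program, and keep the best solution that has no overlap.

For convex pieces in a rectangle there are $k!\,2^{O(k)}$ patterns, whatever the shapes. This gives the bounds $2^{O(k\log k)}N$ and $O(kN)+2^{O(k\log k)}$ (Theorems 5.1 and 5.3). For nonconvex shapes we record contacts between convex parts, which gives $(k+r)^{O(k)}N$ (Theorem 5.2).

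### 1.2 Lower Bounds.

The Exponential Time Hypothesis (ETH) [12] states that, for some $\alpha>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\alpha\nu})$. Let $b$ be the length in bits of an input with rational coordinates. Assuming ETH, we prove two results.

1. Containment of $k$ convex polygons in a square cannot be decided in time $2^{o(k\log k)}b^{O(1)}$, even if each polygon has at most $k$ vertices (Theorem 4.4).
2. Containment of $k$ convex polygons in a convex polygon cannot be decided in time $f(k)\,b^{o(k)}$ for any $f$. The same holds for a square container if a single piece may be nonconvex (Theorem 4.5).

Thus neither $k$ nor $r$ can be removed from the base of $(k+r)^{O(k)}$, and both kinds of vertex counted by $r$ matter.

### 1.3 Notation and Definitions.

#### 1.3.1 Minkowski Sum.

Polygons are closed and have nonempty interior. Two polygons *overlap* if their interiors meet. Write $A\oplus -B=\{a-b \mid a\in A,\ b\in B\}$. For convex $A$ and $B$, the translates $A+t$ and $B+t'$ intersect exactly when $t'-t\in A\oplus -B$. They overlap exactly when $t'-t$ is interior to this set. The set is convex and can be computed in linear time.

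#### 1.3.2 Configurations.

The pieces are $P_1,\dots,P_k$, with $k\ge2$. The container is $C$, and $P_0$ is the closure of its complement. A *configuration* is a list $t=\langle t_1,\dots,t_k\rangle$ of translations, and we set $t_0=(0,0)$. It is *valid* if no two of the sets $P_i+t_i$, $0\le i\le k$, overlap.

#### 1.3.3 Size Analysis.

Each piece is given as a union of at most $q$ convex polygons, and $P_0$ as a union of $c$ convex polygons and half-planes. These sets are the *parts*, and $N$ is their total number of edges. A configuration is valid exactly when no two parts of different $P_i$ overlap. The number of such pairs of parts is at most
$$s=kqc+\tbinom k2q^2 .$$

Suppose the input consists of simple polygons, and let $r$ be as in the abstract. Enclose $C$ in a larger box, cover the outside of the box by four half-planes, and cut along the bisector of every remaining reflex angle of every $P_i$. This takes $O(rN)$ time, multiplies the number of edges by $O(1)$, and gives $q,c=O(r)$.

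Upper bounds count arithmetic operations and comparisons, as in [17]. For rational input, the deterministic bounds hold in the bit model up to a factor $b^{O(1)}$, because linear programs can be solved in polynomial time.

### 1.4 Related Work.

Milenkovic and Daniels [17] and Milenkovic [15, 16] gave exact algorithms for general $k$. For constant $k$, the running times in [15] are $O((mn)^k\log mn)$ for containment of convex pieces, $O(m^{k-1}\log m)$ for their minimum area rectangle, and $O(m^{4k-4}\log m)$ for the minimum area rectangle of nonconvex pieces. The 2026 approximation scheme of Dell'Arriva, Silva and Miyazawa [8] still enumerates sets of $2k$ contact hyperplanes. Ahn *et al.* [3] minimize the convex hull of three convex polygons. Alt, de Berg and Knauer [4] give constant-factor approximations for enclosing many.

Conditional lower bounds for placing a single nonconvex polygon are due to Künnemann and Nusser [13], who use reductions from sum problems, and to Abrahamsen *et al.* [1]. Abrahamsen, Miltzow and Seiferth [2] encode arithmetic in small motions of a nearly rigid packing. Section 4 follows that general plan with a different construction.

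The reversal principle is not new. Ueing [21] showed that certain programs whose constraints exclude convex sets can be solved through finitely many convex programs with reversed constraints. Hillestad and Jacobsen [10] developed this theory and studied the convex hull of the feasible region. For packings of equal balls, Hinow [11] observed that a contact graph occurs at no more than one critical value. We know of no earlier use of the principle for polygon containment.

### 1.5 Contributions of New Algorithm.

Lemma 2.1 is a form of the reversal principle that needs no smoothness or general position and recovers a unique layout. We combine it with a planar bound on the contacts, a sublinear solver for the reversed programs, and a bound on the number of extreme rectangles. For constant $k$ the resulting running times are as follows.

| Problem | Previous [15, 17] | This paper |
|---|---|---|
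| Minimum area rectangle, convex pieces | $O(m^{k-1}\log m)$ | $O(m)$ |
| Minimum area rectangle, general pieces | $O(m^{4k-4}\log m)$ | $O(q^{O(k)}N)$ |
| Containment, general pieces and container | $O((mn+m^2)^{2k}\log mn)$ | $O(sN+s^{2k+1}\log^2N)$ expected |

The last two rows are improvements only when there are few convex parts relative to the number of vertices. The lower bounds of Section 1.2 are a separate contribution.

### 1.6 Outline.

Section 2 proves the reversal lemma and counts contact patterns and local minima. Section 3 solves the reversed linear programs. Section 4 proves the lower bounds. Section 5 derives the running times, generalizes to minimum area and to higher dimensions, and concludes.

## 2 Reversal.

This section writes containment and enclosure as the problem of avoiding a few convex sets. It then shows that each local minimum solves a convex program.

### 2.1 Obstacles.

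Let $K_1,K_2,\ldots$ be finitely many closed convex sets in $\mathbf R^D$, called *obstacles*. For a set $I$ of obstacles, define
$$\mathcal F=\mathbf R^D\setminus\bigcup_a\operatorname{int}K_a,\qquad K_I=\bigcap_{a\in I}K_a .$$

For *containment*, $D=2k$. Each part $A$ of $P_i$ and part $B$ of $P_j$, $0\le i<j\le k$, gives a *pair obstacle* $\{t\mid t_j-t_i\in A\oplus-B\}$. Then $\mathcal F$ is the set of valid configurations.

For *enclosure*, $D=2k+2$ and a point is $z=(W,H,t)$. We use the pair obstacles with $i\ge1$, together with $4k+2$ half-spaces called *wall obstacles*. For each $i$, four of these state that $P_i+t_i$ has a point with $x\le0$, $x\ge W$, $y\le0$ or $y\ge H$, respectively. The last two are $W\ge W_{\max}$ and $H\ge H_{\max}$, for given bounds. Then $\mathcal F$ is the set of layouts in rectangles $[0,W]\times[0,H]$ with $W\le W_{\max}$ and $H\le H_{\max}$. For squares we identify $W$ with $H$.

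In all cases $\mathcal F$ is compact and is a finite union of polytopes.

### 2.2 The Reversal Lemma.

An *objective* is a linear map $\Gamma:\mathbf R^D\to\mathbf R^p$ whose values are compared in the lexicographic order $\preceq$. The case $p=1$ is an ordinary linear function.

**Lemma 2.1** *If $z$ is a local minimizer of $\Gamma$ on $\mathcal F$, then there is a set $I$ of at most $D$ obstacles such that $z\in K_I$ and $z$ maximizes $\Gamma$ on $K_I$.*

**Proof:** Call $K_a$ *active* if it contains $z$. Since $z$ is not interior to an active $K_a$, there is a vector $n_a\ne0$ with $n_a\cdot(y-z)\le0$ for all $y\in K_a$. The inequality is strict on the interior of $K_a$.

Suppose $n_a\cdot w\ge0$ for all active $a$. For small $\epsilon>0$, the point $z+\epsilon w$ avoids the interiors of the active obstacles. It also avoids the other obstacles, since they are closed. Hence it lies in $\mathcal F$, and $\Gamma w\succeq0$.

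So the half-spaces $\{w\mid n_a\cdot w\ge0\}$ and the convex set $\{w\mid\Gamma w\prec0\}$ have no common point. By Helly's theorem, some $D+1$ or fewer of these sets have no common point. The last set must be among them, because every half-space contains $0$. This gives a set $I$ of at most $D$ active obstacles such that
$$n_a\cdot w\ge0\ \text{ for all }a\in I\quad\Longrightarrow\quad\Gamma w\succeq0 .$$
For $y\in K_I$, the vector $w=z-y$ satisfies the left side. Therefore $\Gamma z\succeq\Gamma y$. ■

Call a family $\mathcal J$ of sets of obstacles *complete* if, for every objective $\Gamma$, each local minimizer on $\mathcal F$ belongs to some $K_I$ with $I\in\mathcal J$ and maximizes $\Gamma$ there. By Lemma 2.1, the sets of size at most $D$ form a complete family.

### 2.3 Contact Patterns.

For convex pieces a smaller family suffices. The graph of touching pairs need not be planar, because many pieces can meet at one point. We therefore use the incidences between pieces and contact points, as is done for map graphs [6].

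**Lemma 2.2** *For enclosure of $k$ convex polygons, there is a complete family $\mathcal G_k$ that depends only on $k$ and can be listed in time $k!\,2^{O(k)}$.*

**Proof:** A *pattern* consists of a set of wall obstacles and a planar bipartite graph. One side of the graph has vertices labelled $1,\dots,k$. The other has at most $2k+2$ unlabelled vertices. The corresponding member $G$ of $\mathcal G_k$ contains the chosen wall obstacles, and the pair obstacle of every $i,j$ that have a common neighbor.

An unlabelled planar graph on $v$ vertices has an efficiently decodable code of $O(v)$ bits [20]. There are $k!\,2^{O(k)}$ ways to select and label one side, and $2^{4k+2}$ sets of wall obstacles. This gives the time bound.

Let $z$ and $I$ be as in Lemma 2.1. For each pair obstacle in $I$, choose a point common to the two placed pieces. This point is on the boundary of every piece that contains it. Fix an interior point of each piece, and join it by a segment to each distinct chosen point in that piece. By convexity, each segment is interior to its piece except at the chosen point. So segments meet only at shared endpoints, and they form a planar bipartite graph.

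Add the wall obstacles of $I$. The resulting $G$ satisfies $z\in K_G\subseteq K_I$, so $z$ maximizes $\Gamma$ on $K_G$. ■

### 2.4 The Number of Local Minima.

As in [17], the *overlap* of a configuration is the maximum, over pairs of pieces, of the length of the shortest translation that separates the pair.

**Theorem 2.3** *Let $P_1,\dots,P_k$ be convex polygons with any number of vertices.*

*(a) In the enclosure problem, each linear function, and also the area $WH$, takes at most $k!\,2^{O(k)}$ distinct values at its local minima.*

*(b) On the configurations that keep every piece inside a given rectangle, the overlap takes at most $2^{O(k\log k)}$ distinct values at its local minima.*

**Proof:** (a) A locally minimal value of a linear function is its maximum on some $K_G$, $G\in\mathcal G_k$.

Now let $z$, with dimensions $W_0,H_0$, be a local minimizer of the area. Put $\gamma=W/W_0+H/H_0$. For positive $W$ and $H$ we have $WH\le W_0H_0\gamma^2/4$. Hence $z$ is a local minimizer of $\gamma$, and it maximizes $\gamma$ on some $K_G$. By the same inequality, $W_0H_0$ is the largest area on $K_G\cap\{W,H>0\}$. So $G$ determines it.

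(b) Let $\rho_{ij}(t)$ be the least signed distance from $t_j-t_i$ to an edge line of $P_i\oplus-P_j$, taken positive on the inner side. This function is concave, and the overlap is $\max(0,\max_{i<j}\rho_{ij})$. In the space of pairs $(t,\omega)$, take the obstacles $\{\omega\le\rho_{ij}(t)\}$, the obstacle $\{\omega\le0\}$, and $4k$ wall obstacles. Then $\mathcal F$ is the epigraph of the overlap. By Lemma 2.1, each locally minimal value is determined by a choice of at most $2k+1$ among $O(k^2)$ obstacles. ■

This proves a form of the expectation of Milenkovic and Daniels for convex pieces in a rectangle. It counts values in the original problem. It does not count further minima that the subdivisions of their algorithm may create.

## 3 Evaluation.

Let $\gamma$ be a linear function to be minimized; for containment take $\gamma=0$. Put $\Gamma z=(\gamma(z),z_1,\dots,z_D)$, so that distinct points have distinct values. Fix a box that contains $\mathcal F$. The *reversed linear program* $\mathrm{RLP}(I)$ maximizes $\Gamma$ over the points of $K_I$ in this box. Throughout this section, the Minkowski sums of the parts have been computed and stored in arrays.

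### 3.1 Solving the RLP.

**Lemma 3.1** *If $|I|=O(k^2)$, then $\mathrm{RLP}(I)$ can be solved in deterministic time $2^{O(k\log k)}N$, and in expected time $2^{O(k)}\log^2N$.*

**Proof:** There are $D=O(k)$ variables and $M=O(k^2N)$ inequalities. Chazelle and Matoušek [5] solve such a program in time $D^{O(D)}M$. A lexicographic objective needs $D+1$ calls. This proves the first bound.

For the second bound we use Clarkson's iterated algorithm [7, 9]. It keeps a weight on each inequality, initially 1. A round samples $O(D^2)$ inequalities according to weight, solves the program given by the sample and the box, and finds the inequalities that the solution violates. The algorithm stops if the sample is infeasible or nothing is violated. Otherwise, it doubles the weights of the violated inequalities if they carry at most a fraction $1/(3D+3)$ of the total weight. There are $O(D\log M)$ doublings, and the expected number of rounds is $O(D\log M)$. A sample is solved in expected time $2^{O(D)}$ [14].

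We carry out a round without reading all the inequalities. Those of one pair obstacle correspond to the edges of one convex polygon. The edges violated by the point $t_j-t_i$ form a cyclic interval, whose ends are found in $O(\log N)$ time by binary search for the two tangents. Each doubling therefore adds at most two breakpoints to the weights of each polygon.

It follows that the weights are always constant on each of $k^{O(1)}\log N$ intervals. Scanning these intervals lets us sample, total and double weights in $k^{O(1)}\log N$ time per round. ■

### 3.2 Correctness.

The *evaluation algorithm* solves $\mathrm{RLP}(I)$ for each $I$ in a complete family $\mathcal J$. It discards the solutions outside $\mathcal F$, at a cost of $O(\log N)$ per obstacle and solution. It returns the remaining solution with least $\Gamma$.

**Lemma 3.2** *If $\mathcal F\ne\emptyset$, the evaluation algorithm returns the minimizer of $\Gamma$ on $\mathcal F$. Otherwise no solution remains.*

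**Proof:** Only points of $\mathcal F$ remain. If $\mathcal F\ne\emptyset$, then by compactness $\Gamma$ has a minimizer $z$ on it. By completeness, $z$ maximizes $\Gamma$ on some $K_I$ with $I\in\mathcal J$. Since $z$ is in the box and $\Gamma$ is injective, $z$ is the solution of $\mathrm{RLP}(I)$. ■

## 4 Reduction.

Both lower bounds use one tiling of a rectangle, in which a row of plates rests on a row of wedges. Pressing a wedge down forces other wedges of the same parity to rise, so the tiling enforces two linear inequalities. We write numbers into the plates and the ceiling by bending them slightly.

### 4.1 Stability.

**Lemma 4.1** *Let convex polygons $Q_1,\dots,Q_k$ and a convex container $C_0$ be given by $b$ bits. One can compute in polynomial time an integer $\Lambda=2^{b^{O(1)}}$ with the following property. Suppose convex polygons $P_i$ and $C$ are within Hausdorff distance $\eta<1/\Lambda$ of $Q_i$ and $C_0$. Then every valid configuration $t'$ of the $P_i$ in $C$ is within $\Lambda\eta$, in each coordinate, of a valid configuration of the $Q_i$ in $C_0$.*

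**Proof:** For $1\le i<j\le k$, there is a unit vector $w$ such that $w\cdot(t'_j-t'_i)$ is at least the maximum of $w$ on $P_i\oplus-P_j$. Hence $t'_j-t'_i+2\eta w$ is not interior to $Q_i\oplus-Q_j$, and it lies on or beyond one of the edge lines. Write down the inequality that puts $t_j-t_i$ on or beyond that line. Add the inequalities that put every vertex of every $Q_i+t_i$ in $C_0$.

We obtain a system $At\le a$, with integer entries of $b^{O(1)}$ bits, whose solutions are valid for the $Q_i$. The point $t'$ violates each inequality by at most $2^{b^{O(1)}}\eta$. The least $\theta\ge0$ for which $At\le a+\theta\mathbf 1$ is solvable is a rational number of $b^{O(1)}$ bits. It must therefore be $0$ if $\Lambda$ is large enough.

Now apply the sensitivity theorem [19, Theorem 10.5]. If $At\le a$ is solvable, every solution of $At\le a'$ is within $2k\Delta\|a-a'\|_\infty$ of one of its solutions. Here $\Delta=2^{b^{O(1)}}$ bounds the entries of the inverses of the nonsingular submatrices of $A$. ■

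### 4.2 The Tiling.

Let $h\ge2$, $\kappa=2h+1$ and $\beta=1/(100\kappa)$. Put $a_i=1+(-1)^i\,i\beta$ for $1\le i\le\kappa$. These numbers are distinct and lie in $[0.99,1.01]$. The sum $\ell_i=a_i+a_{i+1}$ is $2+\beta$ for odd $i$ and $2-\beta$ for even $i$. Put
$$e_1=a_1,\qquad e_{i+1}=e_i+\ell_i,\qquad L=e_\kappa+a_\kappa,\qquad o_j=e_{2j-1}+2 .$$
The following $7h+5$ convex polygons tile $C_0=[0,L]\times[-1,2]$.

- *Diamond* $i$, for $1\le i\le\kappa$, is the set $|x-e_i|+a_i|y|\le a_i$.
- *Upper wedge* $i$, for $1\le i\le2h$, is the triangle $(e_i,1),(e_i+a_i,0),(e_{i+1},1)$. *Lower wedge* $i$ is its reflection in the $x$-axis.
- The left *corner tiles* are the triangle $(0,0),(0,-1),(e_1,-1)$ and the quadrilateral $(0,0),(e_1,1),(e_1,2),(0,2)$. The right corner tiles have the abscissas $L,e_\kappa$ in place of $0,e_1$.
- *Plate* $j$, for $1\le j\le h$, is $[o_j-2,o_j+2]\times[1,2]$. We call its position *slot* $j$. It rests on upper wedges $2j-1$ and $2j$.

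**Lemma 4.2** *Up to a permutation of the plates, this is the only valid configuration of the tiles in $C_0$.*

**Proof:** By area, every valid configuration is a tiling. So each side of a diamond is covered by edges of other tiles with the opposite outward normal. Because the $a_i$ are distinct, there is only one such edge: that of its neighbor in the tiling above. The two edges have equal length, so they coincide.

Hence all tiles other than the plates undergo one common translation. Their union has bounding box $C_0$, so this translation is zero. The plates then fill the remaining $4h\times1$ rectangle. ■

### 4.3 Loads.

A *load problem* has the following rational data:

- concave piecewise linear functions $f_1,\dots,f_h$ on $[-2,2]$;
- a convex piecewise linear function $\varphi$ on $[0,L]$;
- numbers $p_j^-\in[-\frac32,-\frac12]$ and $p_j^+\in[\frac12,\frac32]$ for $1\le j\le h$.

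For a permutation $\pi$ and shifts $\theta=(\theta_1,\dots,\theta_h)$, the two *loads* are
$$E^\pm(\pi,\theta)=\sum_{j=1}^h\Big(\varphi(o_j+\theta_j)+f_{\pi(j)}(p_j^\pm-\theta_j)\Big).$$

**Lemma 4.3** *Given $h$ and a rational $\sigma\in(0,1/100]$, one can compute a rational $\delta\in(0,\sigma/4]$ with the following property. For each load problem and rational $\tau>0$, one can compute $7h+5$ convex polygons and a convex container such that:*

*(i) if both loads are at most $-\tau$ for some $\pi,\theta$ with all $|\theta_j|\le\delta/2$, then a valid configuration exists;*

*(ii) if a valid configuration exists, then both loads are at most $\tau$ for some $\pi,\theta$ with all $|\theta_j|\le\sigma$.*

*The computations take time polynomial in $h$ and the length of the data. If $\varphi=0$, the container is a rectangle.*

**Proof:** Take $\Lambda$ from Lemma 4.1 for the tiling, and put $\delta=\sigma/(4\Lambda)$. Let $B\ge1$ bound the absolute values and slopes of $\varphi$ and all $f_j$. Put
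$$\epsilon=\min\left(\frac{\delta}{100hB},\ \frac{\tau}{20h^2B^2}\right).$$

**I. The pieces.** The container is $\{0\le x\le L,\ -1\le y\le2-\epsilon\varphi(x)\}$. Move the two top vertices of each upper corner tile vertically onto the new ceiling. Leave the lower corner tiles unchanged.

Shorten each slanted side of a diamond or wedge to the range $\delta\le|y|\le1-\delta$. Replace each diamond by the convex hull of its four shortened sides. Replace each wedge by the convex hull of its two shortened sides and one point of its horizontal side, called its *tip*. The tip of a lower wedge is the midpoint of that side. The tips of upper wedges $2j-1$ and $2j$ are $(o_j+p_j^-,1)$ and $(o_j+p_j^+,1)$.

With $x$ measured from its center, plate $j$ becomes
$$\{\,|x|\le2-\delta,\quad 1-\epsilon f_j(x)\le y\le2-\delta|x|\,\}.$$
All these polygons are convex and within Hausdorff distance $3\delta$ of the originals.

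**II. The inequalities.** Take a valid configuration. By Lemmas 4.1 and 4.2, it is within $\sigma$ of the tiling with plate $\pi(j)$ in slot $j$, for some $\pi$. Measure displacements from that tiling. Let diamond $i$ have displacement $(x_i,y_i)$, and put
$$u_i=x_i+a_iy_i,\qquad v_i=x_i-a_iy_i .$$
Let upper wedge $i$ have displacement $(\xi_i,\zeta_i)$.

If two tiles share a slanted side, each of the two pieces contains a half-disc of radius $1/10$ about its midpoint. The displacements are at most $1/100$ in each coordinate. So these two pieces avoid overlap exactly when their relative displacement has a nonnegative component in the separating normal direction. For upper wedge $i$ this says
$$u_i-a_i\zeta_i\ \le\ \xi_i\ \le\ v_{i+1}+a_{i+1}\zeta_i. \tag{1}$$
If lower wedge $i$ has displacement $(\xi,\zeta)$, then likewise $v_i+a_i\zeta\le\xi\le u_{i+1}-a_{i+1}\zeta$. The floor gives $\zeta\ge0$. Thus
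$$v_{i+1}\ge u_i-\ell_i\zeta_i,\qquad u_{i+1}\ge v_i. \tag{2}$$

If the lower left corner piece has displacement $(\xi,\zeta)$, then $\xi,\zeta\ge0$ and $u_1\ge\xi+a_1\zeta$. For the upper left corner piece, $\xi\ge0$, $\zeta\le\epsilon B\xi$ and $v_1\ge\xi-a_1\zeta$. The right end is symmetric. Hence
$$u_1,v_1\ge0,\qquad u_\kappa,v_\kappa\le0. \tag{3}$$

Let the plate in slot $j$ have displacement $(\theta_j,\omega_j)$. Its top vertex lies in the container, so $\omega_j\le-\epsilon\varphi(o_j+\theta_j)$. Let $(i,p)$ be $(2j-1,p_j^-)$ or $(2j,p_j^+)$. The tip of upper wedge $i$ is within the horizontal range of the plate and below its top. It must therefore be on or below its bottom:
$$\zeta_i\le-\epsilon\Big(\varphi(o_j+\theta_j)+f_{\pi(j)}(p+\xi_i-\theta_j)\Big). \tag{4}$$

**III. Proof of (ii).** Follow (2) along the two chains
$$u_1,v_2,u_3,\dots,u_\kappa\qquad\text{and}\qquad v_1,u_2,v_3,\dots,v_\kappa .$$
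Since $\ell_i$ depends only on the parity of $i$, inequality (3) gives
$$\sum_{i\text{ odd}}\zeta_i\ge0,\qquad\sum_{i\text{ even}}\zeta_i\ge0. \tag{5}$$

By (4), $\zeta_i\le2B\epsilon$. So each chain decreases in at most $h$ steps, by at most $5B\epsilon$ each time. With (3), this gives $|u_i|,|v_i|\le5hB\epsilon$. Then (1) gives $|\xi_i|\le8hB\epsilon$.

Deleting $\xi_i$ from (4) therefore changes its right side by at most $8hB^2\epsilon^2$. Sum (4) over either parity and use (5). We obtain $E^\pm(\pi,\theta)\le8h^2B^2\epsilon\le\tau$.

**IV. Proof of (i).** Put plate $\pi(j)$ in slot $j$, with displacement $(\theta_j,-\epsilon\varphi(o_j+\theta_j))$. It stays within the horizontal range of its slot. Its top vertex is on the ceiling, and its top edges have absolute slope $\delta>\epsilon B$. So it is inside the container.

Let $\lambda_{2j-1}$ and $\lambda_{2j}$ be the $j$th summands of $E^-$ and $E^+$. Put $\zeta_i=\epsilon(E^-/h-\lambda_i)$ for odd $i$, and $\zeta_i=\epsilon(E^+/h-\lambda_i)$ for even $i$. Both sums in (5) vanish, and
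$$|\zeta_i|\le4B\epsilon,\qquad \zeta_i\le-\epsilon(\lambda_i+\tau/h).$$
Starting from $u_1=v_1=0$, define $u_i,v_i,\xi_i$ by equality in (1) and (2). Then $u_\kappa=v_\kappa=0$. Displace lower wedge $i$ by $(v_i,0)$, and leave the corner pieces in place.

Apart from the plates, all displacements are at most $14hB\epsilon<\delta/2$ in each coordinate. In particular $B|\xi_i|\le\tau/h$, so (4) holds. The two edges at the tip of an upper wedge have absolute slope at least $\delta/3>\epsilon B$. Hence the whole wedge is on or below the bottom of its plate. Pieces that shared a slanted side do not overlap, since their inequalities hold with equality.

Because the sides were shortened, each diamond and wedge stays within the horizontal range of its tile. Upper wedges stay in $0<y<3/2$, and lower wedges in $-1\le y<0$. Diamonds stay in $|y|\le1-\delta/2$, and plates stay above $y=1-\delta/2$. So no other pair overlaps, and all pieces are in the container. ■

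### 4.4 Square Container.

In the *list sum* problem we are given $h$ lists of integers $w_j(1),\dots,w_j(R)$, of absolute value at most $M\ge1$. The question is whether one entry can be chosen from each list so that the total is zero.

The sparsification lemma [12] and the textbook reduction from 3-SAT show that, under ETH, SUBSET SUM on $\nu$ numbers of $O(\nu)$ bits requires time $2^{\Omega(\nu)}$. Split these numbers into $h$ groups, list the subset sums of each group, and subtract the target throughout the first list. This standard step (compare [18]) gives an equivalent list sum problem with
$$R=2^{\lceil\nu/h\rceil},\qquad\log M=O(\nu). \tag{6}$$

In the first reduction, the choices are made by the order of the plates.

**Theorem 4.4** *Unless ETH fails, containment of $k$ convex polygons with at most $k$ vertices each in a square cannot be decided in time $2^{o(k\log k)}b^{O(1)}$.*

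**Proof:** Take $h=\lceil2\nu/\log_2\nu\rceil$ in (6), so that $R\le h$ for large $\nu$. Put
$$\varphi=0,\quad p_j=\tfrac12+\tfrac jh,\quad p_j^\pm=\pm p_j,\quad\rho=\frac1{2Mh^2},\quad\tau=\frac\rho4,\quad\sigma=\frac\rho{20h}.$$
Choose $\alpha$ with $\sum_j(\alpha-p_j^2)=-\tau$. For each *type* $a\in\{1,\dots,R\}$, let $F_a$ be the piecewise linear interpolant of
$$F_a(\pm p_j)=\alpha-p_j^2\pm\rho\,w_j(a),\qquad F_a(\pm2)=\alpha-4 .$$
The nodes are at least $1/h$ apart. Without the terms in $\rho$, consecutive slopes decrease by at least $2/h$. Those terms change each slope by at most $2\rho Mh=1/h$. So $F_a$ is concave, and its slopes are at most 5 in absolute value.

For each of the at most $4^h$ multisets of $h$ types, apply Lemma 4.3 to the corresponding functions. If $\pi$ puts a plate of type $a(j)$ in slot $j$, then
$$E^\pm(\pi,0)=-\tau\pm\rho\sum_jw_j(a(j)).$$
If the list sum problem has a solution, then by (i) one of these instances has a valid configuration.

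Conversely, suppose one of them has a valid configuration. Shifts of size at most $\sigma$ change a load by at most $5h\sigma=\tau$. So (ii) gives $\rho\,|\sum_jw_j(a(j))|\le3\tau<\rho$, and this integer sum is zero.

A horizontal scaling turns the container into a square. Each instance has $k=7h+5$ pieces, each with at most $2h+5$ vertices, and has $b=\nu^{O(1)}$. Since $k\log k=O(\nu)$ and $4^h=2^{o(\nu)}$, the excluded running time would solve SUBSET SUM in time $2^{o(\nu)}$. ■

### 4.5 Convex Container.

In the second reduction the plates are identical, and the choices are made by sliding them. The curvature of the ceiling cancels the curvature of a plate, so many isolated positions become equally good.

**Theorem 4.5** *Unless ETH fails, containment of $k$ convex polygons in a convex polygon cannot be decided in time $f(k)\,b^{o(k)}$ for any $f$. The same holds for $k-1$ convex polygons and one simple polygon in a square.*

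**Proof:** Fix $h$ in (6). Put $\sigma=1/(100h)$ and take $\delta$ from Lemma 4.3. Put
$$\rho=\frac{\delta}{2M},\qquad\tau=\left(\frac{\rho}{4h}\right)^2,\qquad S_j=\{\rho\,w_j(a)\mid1\le a\le R\}\subseteq\left[-\tfrac\delta2,\tfrac\delta2\right].$$
Let $g_j=(6j-3-3h)\sigma$ and $p_j^\pm=\pm1-g_j$. Then $\sum_jg_j=0$ and $|g_j|\le0.03$.

Let $\psi$ be the continuously differentiable convex function with $\psi(0)=0$ and $\psi'(0)=-6h\sigma$, whose second derivative is 2 on the intervals $|x-o_j|<3\sigma$ and 0 elsewhere. Then
$$\psi(o_j+\theta)=\psi(o_j)+2g_j\theta+\theta^2\qquad\text{for }|\theta|\le3\sigma .$$
Let $\varphi$ be the piecewise linear interpolant of $\psi$ at $0$, $L$, the points $o_j\pm3\sigma$, and the points of $o_j+S_j$.

Suppose $|\theta|\le\sigma$, and let $o_j+\theta'$ and $o_j+\theta''$ be consecutive nodes with $\theta'\le\theta\le\theta''$. Then
$$(\varphi-\psi)(o_j+\theta)=(\theta-\theta')(\theta''-\theta)\ \ge\ \operatorname{dist}(\theta,S_j)^2 .$$
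The inequality also holds when $\theta'$ or $\theta''$ is $\pm3\sigma$, because $\operatorname{dist}(\theta,S_j)\le2\sigma$.

Choose $\alpha$ with $\sum_j(\psi(o_j)+\alpha-1-g_j^2)=-\tau$. Let $X$ be the set of all $p_j^\pm-\theta$ with $1\le j\le h$ and $\theta\in S_j$. Give every plate the concave piecewise linear function
$$F(x)=\alpha+\min_{y\in X}(y^2-2xy)=\alpha-x^2+\operatorname{dist}(x,X)^2 .$$
In the loads, the terms $\theta_j^2$ cancel. Using $g_j+p_j^\pm=\pm1$ and $\sum_jg_j=0$, we obtain, whenever all $|\theta_j|\le\sigma$,
$$E^\pm(\pi,\theta)\ \ge\ -\tau\pm2\sum_j\theta_j+\sum_j\operatorname{dist}(\theta_j,S_j)^2. \tag{7}$$
Equality holds if $\theta_j\in S_j$ for all $j$. By (i), a solution of the list sum problem therefore gives a valid configuration.

Conversely, a valid configuration gives, by (ii) and (7), shifts with
$$2\Big|\sum_j\theta_j\Big|+\sum_j\operatorname{dist}(\theta_j,S_j)^2\le2\tau .$$
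Round each $\theta_j$ to a nearest point of $S_j$. The rounded sum has absolute value at most $\tau+h\sqrt{2\tau}<\rho$. It is an integer multiple of $\rho$, so it is zero.

The instance has $k=7h+5$ and $b\le(h\nu)^{O(1)}2^{O(\nu/h)}$. For any $\alpha'>0$ and a large enough constant $h$, the excluded running time would solve SUBSET SUM in time $O(2^{\alpha'\nu})$. This contradicts ETH.

For the second claim, use $[-1,L]\times[-1,3]$ as the container, and add the closure of its difference with the old container as one more piece. This piece is a simple polygon that touches all four walls, so it cannot move. Finally, scale the rectangle to a square. ■

## 5 Running Time, Generalization, and Conclusion.

Sections 5.1 and 5.2 collect the running times for containment and for linear objectives. Section 5.3 treats area and volume.

### 5.1 Running Time for Convex Pieces.

**Theorem 5.1** *For $k$ convex polygons with $N$ vertices in total, translational containment in a rectangle, strip packing, and the minimum enclosing axis-parallel square can be solved exactly in deterministic time $2^{O(k\log k)}N$. They can also be solved in expected time*
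$$O(kN)+k!\,2^{O(k)}\log^2N,$$
*which is $O(kN)+2^{O(k\log k)}$.*

**Proof:** Use the enclosure obstacles. For containment, let $W_{\max}$ and $H_{\max}$ be the sides of the rectangle. For strip packing, let $H_{\max}$ be the fixed side of the strip and $W_{\max}$ the sum of the widths of the pieces, and minimize $W$. For the square, set both bounds to the sum of all widths and heights, and minimize $W=H$.

The Minkowski sums of all pairs take $O(kN)$ time. The bounds now follow from Lemmas 2.2, 3.1 and 3.2. The last form follows from $Y\log^2N\le Y^2+\log^4N$. ■

An affine map reduces a parallelogram container to a rectangle. Allowing a constant number of orientations per piece adds a factor $2^{O(k)}$ to the number of programs, so the bounds are unchanged.

### 5.2 Running Time for Nonconvex Pieces and Containers.

**Theorem 5.2** *With the notation of Section 1.3.3, translational containment can be solved exactly in expected time*
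$$O(sN)+2^{O(k)}\,\frac{s^{2k+1}}{(2k)!}\,\log^2N .$$
*For simple polygons in a simple container, it can be solved in deterministic time $(k+r)^{O(k)}N$.*

**Proof:** The Minkowski sums take $O(sN)$ time. Use the complete family of all sets of at most $2k$ obstacles. A bounded container has $c\ge3$, so $s\ge2k$. The family therefore has at most
$$\binom{s+2k}{2k}\le\frac{(2s)^{2k}}{(2k)!}$$
members. Each member costs one RLP and an $O(s\log N)$ test. Lemmas 3.1 and 3.2 give both bounds, since $s=O(k^2r^2)$ for simple polygons. ■

### 5.3 Generalizing to Minimum Area and Volume.

#### 5.3.1 Minimum Area Rectangle.

**Theorem 5.3** *The minimum area axis-parallel rectangle that encloses nonoverlapping translates of $k$ polygons, each a union of at most $q$ convex parts, can be found in deterministic time $(kq)^{O(k)}N$. For convex polygons it can also be found in expected time $O(kN)+2^{O(k\log k)}$.*

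**Proof:** Let $W_{\max}$ and $H_{\max}$ be the sums of the widths and of the heights of the pieces. These bounds lose nothing, since in a wider or taller rectangle the pieces can be rearranged into one row or column. Let $Z$ be the convex hull of the projection of $\mathcal F$ to the $(W,H)$ plane. It is a polygon, possibly degenerate, and each of its vertices is realized by a layout. Every set $\{WH\ge\alpha,\ W,H>0\}$ is convex, so the minimum area is attained at a vertex of $Z$.

We claim that $Z$ has at most $|\mathcal J|$ vertices for any complete family $\mathcal J$. Each vertex is the unique minimizer on $Z$ of some linear function $\gamma(W,H)$. Choose $z\in\mathcal F$ above this vertex, and choose $I\in\mathcal J$ such that $z$ maximizes $\gamma$ on $K_I$. Suppose the same $I$ were chosen for a point $z'$ above another vertex. Then $z'\in K_I$, so $\gamma(z')\le\gamma(z)$, contrary to uniqueness. This proves the claim.

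The evaluation algorithm breaks ties by $W$ and then by $H$. It is therefore an oracle that returns a vertex of $Z$ extreme in any given direction. As in [17, Section 2.1.2], start with the four coordinate directions, and then query the outer normal of each edge of the hull of the vertices found so far. Each query confirms an edge or finds a new vertex, so $O(|\mathcal J|)$ queries construct $Z$.

In total we solve and test $O(|\mathcal J|^2)$ reversed programs. By Lemma 2.1 we may take $|\mathcal J|=(kq)^{O(k)}$. Lemma 3.1 gives the stated times. ■

#### 5.3.2 Higher Dimensions.

**Theorem 5.4** *Fix $d$. For $k$ full-dimensional convex polytopes in $\mathbf R^d$, given by $N$ inequalities in total, translational containment in a box and the minimum volume enclosing axis-parallel cube or box can be solved in deterministic time $2^{O(k\log k)}N$.*

**Proof:** Define the enclosure obstacles with $d$ side lengths in place of $W,H$. There are $O(k^2)$ obstacles in dimension $D=d(k+1)$. By Lemma 2.1, the $2^{O(k\log k)}$ sets of at most $D$ obstacles form a complete family $\mathcal J$.

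We do not compute Minkowski sums. For each pair obstacle in $I$, add a variable point constrained to lie in both $P_i+t_i$ and $P_j+t_j$. Then $\mathrm{RLP}(I)$ has $O(k)$ variables and $O(kN)$ inequalities, and [5] applies. To test two placed polytopes for overlap, maximize the common slack of their inequalities, which is a linear program in $d+1$ variables. This settles containment and the cube.

For the box, the proof of Theorem 5.3 shows that $Z\subset\mathbf R^d$ has at most $|\mathcal J|$ vertices and that one of them has minimum volume. Describe the hull of the vertices found so far by $|\mathcal J|^{O(d)}$ inequalities, and query the oracle on each. Either a new vertex appears or the hull equals $Z$. At most $|\mathcal J|$ such rounds are needed. ■

### 5.4 Conclusion.

For convex pieces in a rectangle, the expectation of Milenkovic and Daniels leads to an algorithm. The search ranges over planar patterns on $k$ objects, and the vertices contribute only linear time. Under ETH, the resulting dependence on $k$ is optimal up to the constant in the exponent. Under the same hypothesis, no such algorithm exists once the container has many convex vertices or one piece has many reflex vertices.

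We have not implemented the algorithm, and listing every pattern would be too slow for ten pieces. A natural next step is to branch on contacts between convex parts within the restriction framework of [17]. We also do not know whether the minimum area rectangle can be found in time $f(k)N^{O(1)}$ for convex pieces when the rectangle itself may rotate.
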